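\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\fit}{\mathrm{fit}}
\newcommand{\coef}{\mathrm{coef}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the largest minimax gain from the radii in linear regression for interval-valued data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interval regression model of Sun and Li, the centers depend on a vector $a\in\R^p$ and the radii on the absolute values of its coordinates. We determine by what factor the radii can reduce the worst-case risk of the ordinary regression of centers on centers. We assume fixed designs of full rank and independent Gaussian errors. For the fitted centers, the largest factor over designs whose center covariance matrix has condition number at most $\kappa$ is of order $\min\{\sqrt p,\,1+\log\kappa\}$. The least squares estimate attains this order on suitable designs. When $\kappa\to\infty$ and $\log\kappa=o(\sqrt p)$, the largest factor is $(1+o(1))\log_4\kappa$. For the coefficient vector it is of order $\min\{p,\kappa\}$. For a single coefficient the factor is bounded by an absolute constant, whose best value we identify.
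\end{abstract}

\section{Introduction}
Regression with interval-valued predictors and outcomes has been studied for more than three decades. See, among others, \cite{Diamond90}, \cite{Billard00}, \cite{Gil02}, \cite{GR07}, \cite{Neto08,Neto10}, \cite{SunLi14} and \cite{GB20}. A recurring choice is whether the center and the radius of the outcome should be governed by the same coefficients. Sharing them is geometrically natural, but its statistical benefit has been assessed mainly on simulated and real data. In this paper we determine how large that benefit can be.

We write a compact interval as $X=[X^c-X^r,X^c+X^r]$, with center $X^c$ and radius $X^r$. The space $\mathcal K_{\mathcal C}(\R)$ of these intervals carries the metric
\[
 \delta(X,Y)=\left[(X^c-Y^c)^2+(X^r-Y^r)^2\right]^{1/2}.
\]
Under Minkowski addition and scalar multiplication, $\sum_j a_jX_j$ has center $\sum_j a_jX_j^c$ and radius $\sum_j|a_j|X_j^r$. Thus the radius records the magnitudes of the coefficients and not their signs.

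Two groups of methods are relevant here. The first estimates the slopes of the center equation by an ordinary regression of centers on centers. It includes the center method \cite{Billard00}, the center and range method and its constrained version CCRM \cite{Neto08,Neto10}, and model M \cite{Blanco11}. More flexible models that also leave the two equations untied appear in \cite{Blanco12}, \cite{SunRalescu15} and \cite{GB20}.

The second group fits a Minkowski linear combination, so that the radii take part in estimating $a$. It goes back to \cite{Diamond90} and \cite{Gil02}, and multiple regression of this kind is treated in \cite{GR07} and \cite{Blanco12}. The closest work to ours is that of Sun and Li \cite{SunLi14}. They remove the requirement that Hukuhara differences exist, derive the least squares equations for $p$ predictors, study the bias for $p=1$, and compare their center and radius errors with those of CCRM by simulation. We know of no earlier minimax analysis of this comparison.

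At a fixed parameter, the advantage of the second group has no limit. Let $S_c$ and $S_r$ be the covariance matrices of the predictor centers and radii. If $a$ has no zero coordinate and $D$ is the diagonal matrix of its signs, the information matrix is proportional to $S_c+DS_rD$, which is as large as we please. This calculation treats the signs as known. At every sample size, however, there are parameters whose signs are uncertain. We therefore study the \emph{gain}, the ratio of the risk of the center regression to the minimax risk in the full model.

Our results are for fixed designs of full rank and independent Gaussian errors. First, we prove a lower bound on the risk of the fitted centers, for every design and every estimator. It shows that the gain is $O(\sqrt p)$ even when the radii are observed without error. The gain is also at most $(1+o(1))\log_4\kappa$ as $\kappa\to\infty$, if either $S_c$ or $S_r$ has norm at most $\kappa$ times the least eigenvalue of $S_c$. Second, we construct designs that match these limits. The least squares estimate of \cite{SunLi14} attains the order $\min\{\sqrt p,1+\log\kappa\}$, and a modification of it attains $(1-o(1))\log_4\kappa$ when $\kappa\to\infty$ and $\log\kappa=o(\sqrt p)$. Third, we show that the answer depends strongly on the loss. The largest gain is of order $\min\{p,\kappa\}$ for the coefficient vector, and it is an absolute constant for a single coefficient.

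Regression with sign-valued or binary coefficients has been analyzed in \cite{Cai14}, \cite{Gamarnik17} and \cite{RXZ19}. There the nonzero coefficients have one common magnitude. Here the magnitudes are arbitrary and may be adapted to the design, which is what produces the barrier $\sqrt p$. Several of our tools are standard. Reductions to one-dimensional and rectangular subproblems are as in \cite{DLM90} and \cite{Donoho94}. We use the information identity of \cite{GSV05}, and the idea of bounding a mean squared error by increments of information is surveyed in \cite{RP19}. The combination of nets with small ball estimates goes back to \cite{Kashin77}. The main new ingredient is Lemma \ref{lem:flips}, which controls the sign changes of all vectors $a$ simultaneously.

Section 2 specifies the model and defines the gain. Section 3 gives the results for the fitted centers, and Section 4 those for the coefficients. Section 5 contains concluding remarks. The proofs and the lemmas on random projections are in the two appendices.

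\section{The model}
\subsection{Model specification}
For fixed intervals $X_{j,i}$, $j=1,\dots,p$, $i=1,\dots,n$, the model of \cite{SunLi14} is
\begin{align}
 Y_i^c&=b+\sum_{j=1}^p a_jX_{j,i}^c+\lambda_i,\label{mod-c}\\
 Y_i^r&=\mu+\sum_{j=1}^p |a_j|X_{j,i}^r+\eta_i,\label{mod-r}
\end{align}
with unknown $a\in\R^p$ and $b,\mu\in\R$. We have written the mean $\mu$ of the radius error separately. Unless stated otherwise, we assume:
\begin{itemize}
\item[(G)] The $2n$ errors $\lambda_i,\eta_i$ are independent $N(0,\sigma^2)$ variables.
\end{itemize}
Unequal variances with a known ratio reduce to (G) by rescaling the radii. Gaussian radius errors are an idealization, since they allow $Y_i^r<0$. We indicate below which results hold without them.

Let $S_c$ and $S_r$ be the $p\times p$ sample covariance matrices, with divisor $n$, of the predictor centers and radii. We always assume that both are positive definite. For each $n>p$, every such pair arises from some design. Indeed, take an $n\times p$ matrix $O$ with orthonormal columns orthogonal to the constant vector. Use $\sqrt n\,OS_c^{1/2}$ as the centers, and $\sqrt n\,OS_r^{1/2}$ plus a large constant as the radii.

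We write $\|\cdot\|$ for the Euclidean and operator norms, $\succeq$ for the semidefinite order, $|a|$ for the vector of absolute values, and $\circ$ for the coordinatewise product. Logarithms without a base are natural, and $\asymp$ means equality up to absolute positive factors. Put
\[
 \kappa_c=\|S_c\|\,\|S_c^{-1}\|,\qquad \kappa_r=\|S_r\|\,\|S_c^{-1}\|.
\]
The first is the condition number of $S_c$. The second compares the spread of the radii with the least spread of the centers.

\subsection{Least squares estimates}
Let $\tilde a$ and $\tilde m$ be the slope vectors of the ordinary regressions, with intercepts, of centers on centers and of radii on radii. Under (G) they are independent, and
\begin{equation}\label{reduced}
 \tilde a\sim N\!\left(a,\tfrac{\sigma^2}{n}S_c^{-1}\right),\qquad
 \tilde m\sim N\!\left(|a|,\tfrac{\sigma^2}{n}S_r^{-1}\right).
\end{equation}
The least squares estimate (LSE) of \cite{SunLi14} minimizes the sum of squared $\delta$-distances between observed and fitted intervals. After elimination of $b$ and $\mu$, it is
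\begin{equation}\label{lse}
 \hat a\in\arg\min_{\alpha\in\R^p}\left\{\|S_c^{1/2}(\alpha-\tilde a)\|^2+\|S_r^{1/2}(|\alpha|-\tilde m)\|^2\right\}.
\end{equation}
On each closed orthant the criterion is a strictly convex quadratic, so a minimizer exists. Here and below, ties are broken by a fixed ordering.

\subsection{Minimax risk and gain}
\begin{definition}
For a nonzero positive semidefinite matrix $Q$ and an estimator $T$ of $a$, let
\[
 R_Q(T)=\frac{n}{\sigma^2}\sup_{a,b,\mu}E\,(T-a)^\top Q(T-a),\qquad R_Q^*=\inf_T R_Q(T).
\]
The gain of the design for the loss $Q$ is
\[
 G_Q=\frac{R_Q(\tilde a)}{R_Q^*}=\frac{\tr(QS_c^{-1})}{R_Q^*}\ge1.
\]
\end{definition}
Since $\tilde a$ is minimax when only the centers are observed, $G_Q$ measures what the radii add. We use the subscript ``fit'' for $Q=S_c$, ``coef'' for $Q=I_p$, and $x$ for $Q=xx^\top$.

The first of these is the loss of the fitted centers. If $b$ is estimated by $\overline{Y^c}-T^\top\overline{X^c}$, their expected sum of squared errors about the true means is $\sigma^2+nE(T-a)^\top S_c(T-a)$. Note that $R_\fit(\tilde a)=p$.

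One constant appears repeatedly. Suppose that a parameter equals $\pm m$ with equal probabilities and is observed with an additive $N(0,1)$ error. Given the observation $y$, its posterior mean is $m\tanh(my)$. Denote the Bayes risk and its supremum by
\[
 \rho(m)=m^2E\left[1-\tanh(m^2+mZ)\right],\quad Z\sim N(0,1),\qquad \rho_*=\sup_{m\ge0}\rho(m).
\]
One has $\rho_*\ge\rho(1)>0.44$; see \cite{CS81}. Numerically, $\rho_*\approx0.48$.

\section{The gain for the fitted centers}
\subsection{A bound for every design}
The first theorem bounds the minimax risk $R_\fit^*=p/G_\fit$ from below.

\begin{theorem}\label{thm:lower}
Assume model \eqref{mod-c}--\eqref{mod-r} and \emph{(G)}.

\textbf{i.} Every design satisfies $G_\fit\le\sqrt{2p}/\rho_*$.

\textbf{ii.} If $\kappa\ge1$ and $\min\{\kappa_c,\kappa_r\}\le\kappa$, then $G_\fit\le\log(82\kappa)$. If moreover $\kappa\ge16$, then
\[
 G_\fit\le\log_4\kappa+C\log\log\kappa
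\]
for an absolute constant $C$.
\end{theorem}

For example, if $\kappa_c\le100$, the gain is below $10$ for every $p$ and all radii. Part \textbf{i}, and part \textbf{ii} in the case $\kappa_c\le\kappa$, are proved with priors under which $|a|$ is constant. They therefore hold for any radius errors independent of the center errors, and even if $|a|$ is disclosed.

\subsection{Designs that attain the bound}
In the extremal designs, the centers have $q$ strong factors in generic position and the radii vary substantially in all directions. Let
\begin{equation}\label{par-1}
 k=\lfloor\sqrt p\rfloor,\qquad \gamma=p/q,\quad\text{where $q$ is an integer such that } 1\le\gamma\le k/4,
\end{equation}
and put
\begin{equation}\label{par-2}
 \Lambda=\left(140\,\gamma^2\,2^\gamma\right)^{1+4\gamma/k},\qquad K=3\gamma^3\Lambda.
\end{equation}
For an orthogonal projection $\Pi$ of rank $q$, write $\Pi^\perp=I_p-\Pi$ and consider designs with
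\begin{equation}\label{spiked}
 S_c=\Pi^\perp+K^2\Pi.
\end{equation}
For $0<\omega\le1$, let $\hat a_\omega$ minimize
\begin{equation}\label{weighted}
 F_\omega(\alpha)=\|(\Pi^\perp+\omega K\Pi)(\alpha-\tilde a)\|^2+\|S_r^{1/2}(|\alpha|-\tilde m)\|^2.
\end{equation}
Then $\hat a_1$ is the LSE. We also use the estimate
\[
 \hat a^\dagger=\Pi\tilde a+\Pi^\perp\hat a_\omega,\qquad \omega=\frac1{3\gamma^2},
\]
which agrees with the center regression in the strong directions.

\begin{theorem}\label{thm:upper}
Assume \eqref{par-1}--\eqref{par-2}, and let $\Pi$ project onto a uniformly random $q$-dimensional subspace of $\R^p$. With probability at least $1-2e^{-p/2}$ over $\Pi$, the following hold in model \eqref{mod-c}--\eqref{mod-r} for every design satisfying \eqref{spiked}.

\textbf{i.} If $S_r\succeq9\gamma^4K^2I_p$, then $R_\fit(\hat a)\le75q$.

\textbf{ii.} If $S_r\succeq K^2I_p$, then $R_\fit(\hat a^\dagger)\le q+12k+62q/\gamma$.

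\noindent In place of \emph{(G)}, it suffices that the errors be uncorrelated, with mean zero and variances at most $\sigma^2$.
\end{theorem}

The supremum over $a$ in these risks is taken after $\Pi$ is drawn. The bounds thus cover coefficients that are adapted to the design, vanish, or have very different sizes.

Let $\Gamma_\fit(p,\kappa)$ be the supremum of $G_\fit$ over designs with $p$ predictors and $\min\{\kappa_c,\kappa_r\}\le\kappa$. The two theorems combine as follows.

\begin{corollary}\label{cor:main}
Under \emph{(G)}, uniformly over $p\ge1$ and $\kappa\ge1$,
\[
 \Gamma_\fit(p,\kappa)\asymp\min\left\{\sqrt p,\ 1+\log\kappa\right\},
\]
and the supremum of $p/R_\fit(\hat a)$ over the same designs has the same order. If $\kappa\to\infty$ and $\log\kappa=o(\sqrt p)$, then
\[
 \Gamma_\fit(p,\kappa)=(1+o(1))\log_4\kappa.
\]
These statements remain true if the designs are required to satisfy both $\kappa_c\le\kappa$ and $\kappa_r\le\kappa$.
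\end{corollary}

In particular, the infimum of $R_\fit^*$ over all designs is of order $\sqrt p$. The base $4$ has a simple interpretation. To read $p$ signs from $q$ directions, each direction must carry $p/q$ bits, and each bit costs a factor $4$ in variance.

\section{The gain for the coefficients}
For the other two losses, the limits are of different orders.

\begin{theorem}\label{thm:coef}
Assume model \eqref{mod-c}--\eqref{mod-r} and \emph{(G)}.

\textbf{i.} Every design and every $x\ne0$ satisfy $G_x\le1/\rho_*$. The constant is best possible: for $p=1$, $G_x\to1/\rho_*$ as $\kappa_r\to\infty$.

\textbf{ii.} Every design satisfies
\[
 G_\coef\le\min\left\{p/\rho_*,\ \kappa_c/\rho_*,\ 1+\kappa_r\right\}.
\]

\textbf{iii.} There is an absolute constant $c_0>0$ such that, for all $p\ge1$ and $\kappa\ge1$, some design with $\kappa_c,\kappa_r\le\kappa$ has $G_\coef\ge c_0\min\{p,\kappa\}$.
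\end{theorem}

By part \textbf{i}, the worst-case risk of a single linear combination $x^\top a$ can be roughly halved at best. This is compatible with the large gains for sums of such losses, because the least favorable $a$ changes with $x$.

\section{Concluding remarks}
For fixed designs of full rank and Gaussian errors, the largest gain from the radii is $1/\rho_*$ for one coefficient, of order $\sqrt p$ for the fitted centers, and of order $p$ for the coefficient vector. For the fitted centers, the LSE of \cite{SunLi14} already reaches the largest possible order. A gain of size $\gamma$ there requires collinearity that is exponential in $\gamma$, so on well-conditioned designs no refinement of the LSE improves on the center regression by more than a constant factor in the worst case.

The large gains do not extend to the whole interval. If the center and radius losses of the slopes are added, the orthant argument in the proof of Theorem \ref{thm:coef} gives a risk of at least $p$, against $2p$ for the two separate regressions.

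Two questions remain open. We have not determined the leading constant when $\log\kappa$ is of order $\sqrt p$ or larger. Also, our estimates search over $2^p$ sign patterns, and we do not know whether the same gains can be attained in polynomial time.

\section{Appendix: Proofs}
We begin with a reduction. Under (G), restrict the parameters so that $b+a^\top\overline{X^c}$ and $\mu+|a|^\top\overline{X^r}$ are fixed. The two sample means and the residuals of the separate regressions are then independent of $(\tilde a,\tilde m)$, and their law is free of $a$. Hence $R_Q^*$ is the minimax risk in the experiment \eqref{reduced}, and it is at least the Bayes risk of any prior there.

Multiplying $a,\tilde a,\tilde m$ by a positive constant preserves the form of \eqref{reduced}. We may therefore take $\sigma^2/n=1$ throughout. For the same reason, multiplying $S_c$ and $S_r$ by a common factor changes neither the gains nor $\kappa_c,\kappa_r$.

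\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\textbf{Part i.} Let $\ell$ be the largest integer with $\ell(\ell+1)/2\le p$. Then $p\le\ell(\ell+3)/2\le2\ell^2$. Take disjoint sets of coordinates of sizes $1,2,\dots,\ell$. Choose successively a nonzero vector $v_i$, supported on the $i$th set, with $v_i^\top S_cv_j=0$ for all $j<i$. This is possible because there are $i-1$ linear equations in $i$ unknowns. Normalize so that $v_i^\top S_cv_i=1$.

Consider the prior $a=m\sum_{i\le\ell}s_iv_i$, with independent uniform signs $s_i$. The supports are disjoint, so $|a|$ is constant and the radii are uninformative. The statistics $v_i^\top S_c\tilde a$ are sufficient for $s$, and given $s$ they are independent $N(ms_i,1)$ variables. The Bayes risk is therefore $\ell\rho(m)$. Thus $R_\fit^*\ge\ell\rho_*\ge\rho_*\sqrt{p/2}$.

\medskip
\textbf{Part ii.} We use the identity of Guo, Shamai and Verd\'u \cite[Theorem 2]{GSV05} in integrated form. If $V$ has finite second moments, $z$ is an independent standard Gaussian vector, and $0<\tau_0<\tau_1$, then
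\begin{equation}\label{immse}
 \MI(V;\tau_1V+z)-\MI(V;\tau_0V+z)=\int_{\tau_0}^{\tau_1}E\big\|\tau V-E[\tau V\mid\tau V+z]\big\|^2\,\frac{d\tau}{\tau},
\end{equation}
where $\MI$ denotes mutual information. We also use the maximum entropy bound
\begin{equation}\label{maxent}
 \MI(V;V+z)\le\tfrac12\log\det(I_p+\operatorname{Cov}V)\le\tfrac12\tr\operatorname{Cov}V,
\end{equation}
in which the first inequality is an equality for Gaussian $V$.

Scale so that $\|S_c^{-1}\|=1$. Fix $L\ge3$ and $0\le\theta\le1/L$. Let $s$ be uniform on $\{\pm1\}^p$ and let $g,z,w,w'$ be standard Gaussian vectors, all independent. Define
\[
 x=s+\theta g,\qquad y_\tau=\tau S_c^{1/2}x+z,\qquad t=LS_r^{1/2}|x|+w,\qquad f(\tau)=\MI(x;y_\tau\mid t).
\]
For $\tau\le L$ and given $a=\tau x$, the pair
\[
 \left(y_\tau,\ (\tau/L)\,t+\sqrt{1-\tau^2/L^2}\;w'\right)
\]
has the law of $(S_c^{1/2}\tilde a,S_r^{1/2}\tilde m)$. So the Bayes risk for estimating $\tau S_c^{1/2}x$ from $(y_\tau,t)$ is at most $R_\fit^*$. Applying \eqref{immse} to $V=S_c^{1/2}x$ conditionally on $t$, and averaging, gives
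\begin{equation}\label{area}
 f(L)-f(\tau_0)\le R_\fit^*\log(L/\tau_0),\qquad 0<\tau_0<L.
\end{equation}

The $j$th coordinate of $S_c^{-1/2}y_L/L$ is $s_j$ plus an independent centered Gaussian variable of variance at most $\theta^2+L^{-2}\le2L^{-2}$. Its sign differs from $s_j$ with probability at most $\Phi(-L/\sqrt2)$, where $\Phi$ is the standard normal distribution function. Let $H_2$ be the binary entropy function in nats. Fano's inequality in each coordinate yields
\begin{equation}\label{fano}
 \MI(s;y_L)\ge p\left[\log2-H_2\big(\Phi(-L/\sqrt2)\big)\right].
\end{equation}
We now choose $\theta$ and $\tau_0$ so that
\begin{equation}\label{goal}
 f(L)-f(\tau_0)\ge\MI(s;y_L)-\frac p{2L^2},\qquad \frac L{\tau_0}\le\sqrt{1+L^4\kappa}.
\end{equation}

\textbf{Case I: $\kappa_c\le\kappa$.} Take $\theta=0$ and $\tau_0=1/(L\sqrt\kappa)$. Then $t$ is independent of $(x,z)$, so $f(L)=\MI(s;y_L)$. By \eqref{maxent}, $f(\tau_0)\le\tau_0^2\tr(S_c)/2\le p/(2L^2)$. This proves \eqref{goal}.

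\textbf{Case II: $\kappa_r\le\kappa$.} Take $\theta=1/(L^2\sqrt\kappa)$ and $\tau_0=L\theta/\sqrt{1+\theta^2}$, so that $L/\tau_0=\sqrt{1+L^4\kappa}$. Since $\big||x_j|-1\big|\le\theta|g_j|$, \eqref{maxent} gives
\[
 \MI(x;t)\le\tfrac12L^2\kappa\,\theta^2p=\frac p{2L^2}.
\]
The vectors $y_\tau$ and $t$ are independent given $x$, and hence
\[
 \MI(x;y_\tau)-\MI(x;t)\le f(\tau)\le\MI(x;y_\tau).
\]
By the chain rule and \eqref{maxent},
\begin{align*}
 \MI(x;y_L)&=\MI(s;y_L)+\MI(g;y_L\mid s)=\MI(s;y_L)+\tfrac12\log\det\left(I_p+L^2\theta^2S_c\right),\\
 \MI(x;y_{\tau_0})&\le\tfrac12\log\det\left(I_p+\tau_0^2(1+\theta^2)S_c\right).
\end{align*}
The two determinants are equal by the choice of $\tau_0$. Subtracting proves \eqref{goal}.

In both cases, \eqref{area}--\eqref{goal} imply
\[
 G_\fit\le\frac{\log(1+L^4\kappa)}{2\psi(L)},\qquad \psi(L)=\log2-H_2\big(\Phi(-L/\sqrt2)\big)-\frac1{2L^2}.
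\]
Here $\psi$ is increasing, and $\psi(3)>1/2$ because $\Phi(-3/\sqrt2)<0.02$ and $H_2(0.02)<0.1$. The choice $L=3$ gives the first bound. Since $\psi(L)=\log2-O(L^{-2})$, the choice $L^2=\max\{9,\log\kappa\}$ gives the second.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
For $J\subseteq\{1,\dots,p\}$, let $a_J$ be the vector that agrees with $a$ on $J$ and vanishes elsewhere. Fix a projection $\Pi$ with the property in Lemma \ref{lem:flips}, and fix $a$. Take $\omega=1$ in part \textbf{i} and $\omega=1/(3\gamma^2)$ in part \textbf{ii}. In both cases,
\begin{equation}\label{both}
 \omega K\ge\gamma\Lambda\ge1,\qquad S_r\succeq(3\gamma^2\omega K)^2I_p.
\end{equation}
Put
\[
 M=\Pi^\perp+\omega K\Pi,\qquad \xi=M(\tilde a-a),\qquad w=S_r^{1/2}(\tilde m-|a|).
\]
The only facts about the errors that we use are
\begin{equation}\label{moments}
 E\xi\xi^\top\preceq\Pi^\perp+\omega^2\Pi\preceq I_p,\qquad Eww^\top\preceq I_p.
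\end{equation}

\textbf{Step 1: sign changes.} Let $V$ be the sum of the range of $\Pi$ and the subspace $W_a$ of Lemma \ref{lem:flips}. It is the orthogonal sum of that range and $\Pi^\perp W_a$, and it does not depend on the errors. If $P_V$ is the projection onto $V$, then \eqref{moments} gives $E\|P_V\xi\|^2\le\omega^2q+k$.

Let $d=-2a_J$ for any $J$. Since $Md-d$ lies in the range of $\Pi$, Lemma \ref{lem:flips} and \eqref{both} give
\[
 \dist(Md,V)\le\dist(d,W_a)\le\frac{\|d\|}\gamma+\Lambda\|\Pi d\|\le\frac2\gamma\|Md\|.
\]
Therefore, simultaneously for all $J$,
\begin{equation}\label{noise}
 \langle\xi,Md\rangle\le U\|Md\|,\qquad\text{where } U=\|P_V\xi\|+\frac2\gamma\|\xi\|.
\end{equation}
Moreover, $EU^2\le2(\omega^2q+k)+8p/\gamma^2$.

\textbf{Step 2: magnitudes.} Let $\alpha=\hat a_\omega$, $v=|\alpha|-|a|$ and $h=\omega K\|v\|$. The inequality $F_\omega(\alpha)\le F_\omega(a)=\|\xi\|^2+\|w\|^2$ gives $\|S_r^{1/2}v-w\|\le\|\xi\|+\|w\|$. By \eqref{both} and \eqref{moments},
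\begin{equation}\label{h}
 h\le\frac{\|\xi\|+2\|w\|}{3\gamma^2},\qquad Eh^2\le\frac p{\gamma^4},\qquad E\,h\|\xi\|\le\frac p{\gamma^2}.
\end{equation}

\textbf{Step 3: comparison at equal magnitudes.} Write $a=s\circ|a|$ and $\alpha=s'\circ|\alpha|$ with $s,s'\in\{\pm1\}^p$. Let $J=\{j:s_j\ne s_j'\}$ and $d=-2a_J$, so that $\alpha-a=d+s'\circ v$. Put
\[
 x=M(\alpha-a),\qquad x'=M(s\circ|\alpha|-a)=M(s\circ v).
\]
As $\|M\|=\omega K$, we have $\|x-Md\|\le h$ and $\|x'\|\le h$.

The vectors $\alpha$ and $s\circ|\alpha|$ have the same radius term in \eqref{weighted}. Minimality of $\alpha$ therefore gives $\|x-\xi\|\le\|x'-\xi\|$. Expanding the squares and using \eqref{noise},
\[
 \|x\|^2\le2\langle\xi,x-x'\rangle+h^2\le2U(\|x\|+h)+4h\|\xi\|+h^2.
\]
Since $2U\|x\|\le\|x\|^2/2+2U^2$ and $2Uh\le U^2+h^2$, it follows that
\[
 \|x\|^2\le6U^2+4h^2+8h\|\xi\|.
\]
Taking expectations, with \eqref{h} and $p/\gamma^2=q/\gamma$, we obtain
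\begin{equation}\label{master}
 E\|M(\hat a_\omega-a)\|^2\le12(\omega^2q+k)+60q/\gamma.
\end{equation}

\textbf{Step 4: conclusion.} For $\omega=1$ we have $M=S_c^{1/2}$. Also $q\ge k^2/\gamma\ge4k$, so the right side of \eqref{master} is at most $75q$. This proves \textbf{i}. For \textbf{ii},
\[
 \|S_c^{1/2}(\hat a^\dagger-a)\|^2=K^2\|\Pi(\tilde a-a)\|^2+\|\Pi^\perp(\hat a_\omega-a)\|^2.
\]
The first term has expectation at most $q$. The expectation of the second is bounded by \eqref{master}, where now $12\omega^2q\le2q/\gamma$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:lower}. All designs used for the lower bounds will have both $\kappa_c\le\kappa$ and $\kappa_r\le\kappa$.

Since $\Lambda\le(140\gamma^22^\gamma)^2$, there is an absolute constant $C_1$ with $9\gamma^4K^2\le e^{C_1\gamma}$. Put $\gamma_0=\min\{k/4,(\log\kappa)/C_1\}$. If $\gamma_0\ge1$, take $q=\lceil p/\gamma_0\rceil$, so that $\max\{1,\gamma_0/2\}\le\gamma\le\gamma_0$. The design \eqref{spiked} with $S_r=9\gamma^4K^2I_p$ has $\kappa_c,\kappa_r\le\kappa$, and Theorem \ref{thm:upper} gives
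\[
 G_\fit\ge p/R_\fit(\hat a)\ge\gamma_0/150.
\]
If $\gamma_0<1$, then $\min\{\sqrt p,1+\log\kappa\}$ is bounded by an absolute constant. Take $S_c=S_r=I_p$. Comparing the criterion \eqref{lse} at $\hat a$ and at $a$ gives $R_\fit(\hat a)\le8p$, which suffices.

Now let $\kappa\to\infty$ with $\log\kappa=o(\sqrt p)$. Fix $0<\zeta<1$, and take $\gamma_0=(1-\zeta)\log_4\kappa$ and $q=\lceil p/\gamma_0\rceil$. Then $\gamma/\gamma_0\to1$, $\gamma\to\infty$ and $\gamma/k\to0$. By \eqref{par-2}, $\log_4K^2=(1+o(1))\gamma$, so eventually $K^2\le\kappa$. With $S_r=K^2I_p$, Theorem \ref{thm:upper} and $k/q\le\gamma/k$ give
\[
 G_\fit\ge\frac\gamma{1+12\gamma/k+62/\gamma}=(1-\zeta+o(1))\log_4\kappa.
\]
Since $\zeta$ is arbitrary, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coef}}
\begin{proof}
Write $\Sigma=S_c^{-1}$.

\textbf{Part i.} Let $v=\Sigma x/(x^\top\Sigma x)^{1/2}$, so that $v^\top S_cv=1$ and $(x^\top v)^2=x^\top\Sigma x$. Under the prior $a=\pm mv$ the radii are uninformative, and the Bayes risk for $x^\top a$ is $\rho(m)\,x^\top\Sigma x$. Hence $G_x\le1/\rho_*$.

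For sharpness, let $p=1$ and $S_c=1$, so that $S_r=\kappa_r$. By symmetry, $|a|\tanh(|a|\tilde a)$ has mean squared error $\rho(|a|)$. For every $y$, the map $m\mapsto m\tanh(my)$ is $2$-Lipschitz on $\R$. So the estimator $\tilde m\tanh(\tilde m\tilde a)$ has root mean squared error at most $\sqrt{\rho_*}+2/\sqrt{\kappa_r}$, for all $a$.

\medskip
\textbf{Part ii.} Applying part \textbf{i} to a unit leading eigenvector of $\Sigma$ gives $R_\coef^*\ge\rho_*\|\Sigma\|\ge\rho_*\tr(\Sigma)/p$.

Next take the prior $a_j=ms_j/\sqrt{(S_c)_{jj}}$, with independent uniform signs. Even if all other signs are disclosed, the Bayes risk for $a_j$ is $\rho(m)/(S_c)_{jj}$. Hence $R_\coef^*\ge\rho_*p/\|S_c\|\ge\rho_*\tr(\Sigma)/\kappa_c$.

Finally, on the positive orthant, \eqref{reduced} is a Gaussian location model with information matrix $S_c+S_r$. The orthant contains arbitrarily large balls, so its minimax risk equals that of the unrestricted location model, namely $\tr(Q(S_c+S_r)^{-1})$ for the loss $Q$. Since $S_r\preceq\kappa_rS_c$, we get $R_\coef^*\ge\tr(\Sigma)/(1+\kappa_r)$.

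\medskip
\textbf{Part iii.} For $p<6$, take $S_c=S_r=I_p$ and use $G_\coef\ge1$. For $p\ge6$, take $\Pi$ from Lemma \ref{lem:line} and let
\[
 S_c=\Pi^\perp+\kappa\Pi,\qquad S_r=\kappa I_p.
\]
Then $\kappa_c=\kappa_r=\kappa$ and $\tr\Sigma\ge\lfloor p/6\rfloor\ge p/12$.

Let $\alpha$ minimize $\|\Pi(\alpha-\tilde a)\|$ subject to $|\alpha|=|\tilde m|$. Let $P$ be the projection onto the subspace $W_\alpha$ of Lemma \ref{lem:line}, and define
\[
 T=\alpha+P(\tilde a-\alpha).
\]
Put $D=\|\tilde m-|a|\|+\|\Pi(\tilde a-a)\|$, so that $ED^2\le4p/\kappa$. Write $a=s\circ|a|$ with $s\in\{\pm1\}^p$, and let $a'=s\circ|\tilde m|$. Both $\|a'-a\|$ and $\|\Pi(a'-\tilde a)\|$ are at most $D$. Minimality of $\alpha$ then gives $\|\Pi(a'-\alpha)\|\le2D$.

Since $a'-\alpha=-2\alpha_J$ for some $J$, Lemma \ref{lem:line} yields $\|(I_p-P)(\alpha-a)\|\le(4C_0+1)D$. From $T-a=P(\tilde a-a)+(I_p-P)(\alpha-a)$ we obtain
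\[
 \|T-a\|\le\|P\Pi^\perp(\tilde a-a)\|+(4C_0+2)D.
\]
The projection $P$ has rank at most one and is a function of $(\Pi\tilde a,\tilde m)$. It is therefore independent of $\Pi^\perp(\tilde a-a)\sim N(0,\Pi^\perp)$, and the first term has second moment at most $1$. Thus
\[
 R_\coef(T)\le2+8(4C_0+2)^2p/\kappa,
\]
which proves the claim.
\end{proof}

\section{Appendix II: Lemmas}
For $\Delta>0$, call a tuple $(u_1,\dots,u_k)$ of unit vectors in $\R^p$ \emph{$\Delta$-independent} if each $u_i$ has distance at least $\Delta$ from the span of its predecessors. The distance between two tuples is $\max_i\|u_i-u_i'\|$. The first lemma is a standard net argument.

\begin{lemma}\label{lem:net}
Let $\mathcal F$ be a set of $\Delta$-independent $k$-tuples that contains an $\varepsilon$-net of itself with at most $N$ elements. Let $\Pi$ project onto a uniformly random subspace of dimension $q$, $1\le q\le p$. The probability that some tuple in $\mathcal F$ has $\max_i\|\Pi u_i\|\le\varepsilon$ is at most
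\[
 e^{-p/2}+N\left(\frac{10\,\varepsilon\sqrt{p/q}}\Delta\right)^{qk}.
\]
\end{lemma}
\begin{proof}
Realize $\Pi$ as the projection onto the row space of a $q\times p$ matrix $Z$ with independent $N(0,1)$ entries, so that $Z=Z\Pi$. By \cite[Theorem II.13]{DS01}, $P(\|Z\|>\sqrt p+\sqrt q+t)\le e^{-t^2/2}$ for $t>0$. Hence $\|Z\|\le3\sqrt p$ except with probability at most $e^{-p/2}$. When this holds, a tuple as in the statement has a neighbor $(u_i')$ in the net with $\|Zu_i'\|\le6\varepsilon\sqrt p$ for all $i$.

Fix a tuple in the net. Given $Zu_1',\dots,Zu_{i-1}'$, the vector $Zu_i'$ is Gaussian with covariance at least $\Delta^2I_q$, so its density is at most $(2\pi\Delta^2)^{-q/2}$. A ball of radius $t$ in $\R^q$ has volume at most $(2\pi e/q)^{q/2}t^q$. The conditional probability that $\|Zu_i'\|\le6\varepsilon\sqrt p$ is therefore at most $(6\sqrt e\,\varepsilon\sqrt{p/q}/\Delta)^q$, and $6\sqrt e<10$. Multiply over $i$ and sum over the net.
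\end{proof}

Changing the signs of $a$ on a set $J$ adds $-2a_J$ to $a$. The next lemma says that all such changes that nearly escape detection by $\Pi$ lie close to one subspace of dimension below $\sqrt p$.

\begin{lemma}\label{lem:flips}
Assume \eqref{par-1}--\eqref{par-2}, and let $\Pi$ project onto a uniformly random subspace of dimension $q$. With probability at least $1-2e^{-p/2}$, every $a\in\R^p$ admits a subspace $W_a$ with $\dim W_a<k$ such that
\[
 \dist(a_J,W_a)\le\frac{\|a_J\|}\gamma+\Lambda\|\Pi a_J\|\qquad\text{for all }J\subseteq\{1,\dots,p\}.
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=1/\Lambda$. Let $\mathcal F$ consist of the $(1/\gamma)$-independent $k$-tuples of the form $u_i=a_{J_i}/\|a_{J_i}\|$, where the same vector $a$ is used for all $i$.

Suppose that the conclusion fails for some $a$. For each subspace $W$ of dimension below $k$, there is then a vector $u=a_J/\|a_J\|$ with
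\[
 1\ge\dist(u,W)>1/\gamma+\Lambda\|\Pi u\|.
\]
Apply this $k$ times, each time to the span of the vectors already chosen. The result is a tuple in $\mathcal F$ with $\max_i\|\Pi u_i\|\le\varepsilon$. We bound the probability that such a tuple exists by Lemma \ref{lem:net}.

To construct a net, we describe each tuple by $p+k^2\le2p$ bounded real parameters, however different the norms $\nu_i=\|a_{J_i}\|$ may be. For $j\in\bigcup_iJ_i$, let $\iota(j)$ be an index $i$ with $j\in J_i$ for which $\nu_i$ is least, and put $x_j=a_j/\nu_{\iota(j)}$. For the other $j$, put $\iota(j)=1$ and $x_j=0$. The coordinates with $\iota(j)=i$ contribute at most $1$ to $\|x\|^2$, so $\|x\|\le\sqrt k$. Put $\theta_{li}=\min\{1,\nu_l/\nu_i\}$ for $1\le l,i\le k$. Then
\[
 (u_i)_j=x_j\,\theta_{\iota(j),i}\quad(j\in J_i),\qquad (u_i)_j=0\quad(j\notin J_i).
\]
Consequently, two tuples with the same sets $J_1,\dots,J_k$ and the same map $\iota$ satisfy
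\[
 \|u_i-u_i'\|\le\|x-x'\|+\sqrt k\,\max_l|\theta_{li}-\theta_{li}'|.
\]

There are at most $2^{pk}k^p$ choices of the sets and the map. By the usual volume bound, the ball of radius $\sqrt k$ in $\R^p$ splits into at most $(9\sqrt k/\varepsilon)^p$ cells of diameter at most $\varepsilon/2$. Since $k^2\le p$, the cube $[0,1]^{k^2}$ splits into at most $(3\sqrt k/\varepsilon)^p$ cubes of side at most $\varepsilon/(2\sqrt k)$. Select one tuple of $\mathcal F$ for each combination that occurs. This gives an $\varepsilon$-net with at most
\[
 N=\left(27k^2\,2^k/\varepsilon^2\right)^p
\]
elements.

Since $p/(qk)=\gamma/k$, Lemma \ref{lem:net} with $\Delta=1/\gamma$ bounds the failure probability by $e^{-p/2}+B^{qk}$, where
\[
 B=10\,\gamma^{3/2}\,2^\gamma\,(27k^2)^{\gamma/k}\,\varepsilon^{1-2\gamma/k}.
\]
The function $t^{-1}\log(27t^2)$ decreases on $[1,\infty)$, and $k\ge4\gamma$. Hence
\[
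 (27k^2)^{\gamma/k}\le(432\gamma^2)^{1/4}\le4.6\sqrt\gamma.
\]
Also $(1+4\gamma/k)(1-2\gamma/k)\ge1$, so $\varepsilon^{1-2\gamma/k}\le(140\gamma^22^\gamma)^{-1}$. Therefore $B\le46/140<1/3$. Finally $qk\ge4p$, which gives $B^{qk}\le e^{-p/2}$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $p\ge6$ and $C_0=10^{12}$. There is an orthogonal projection $\Pi$ of rank $\lceil5p/6\rceil$ for which every $a\in\R^p$ admits a subspace $W_a$, of dimension at most one and measurable in $a$, such that
\[
 \dist(a_J,W_a)\le2C_0\|\Pi a_J\|\qquad\text{for all }J\subseteq\{1,\dots,p\}.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:net} with $k=\Delta=1$ and $\varepsilon=1/C_0$ to the unit vectors with at most $2p/3$ nonzero coordinates. They contain an $\varepsilon$-net of size at most $2^p(3/\varepsilon)^{2p/3}$. The failure probability is at most
\[
 e^{-p/2}+2^p(3/\varepsilon)^{2p/3}(11\varepsilon)^{5p/6}\le e^{-p/2}+(31\varepsilon^{1/6})^p<1.
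\]
So some $\Pi$ satisfies $\|x\|\le C_0\|\Pi x\|$ for every $x$ with at most $2p/3$ nonzero coordinates.

Given $a$, let $J_0$ be the first set, in a fixed ordering, that minimizes $\|\Pi a_J\|$ among the sets with more than $2p/3$ elements. Let $W_a$ be the span of $a_{J_0}$. If $J$ has at most $2p/3$ elements, then $\dist(a_J,W_a)\le\|a_J\|\le C_0\|\Pi a_J\|$. Otherwise the symmetric difference of $J$ and $J_0$ has fewer than $2p/3$ elements, and
\[
 \dist(a_J,W_a)\le\|a_J-a_{J_0}\|\le C_0\|\Pi(a_J-a_{J_0})\|\le2C_0\|\Pi a_J\|.\qedhere
\]
\end{proof}

\end{document}
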